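# A Short Proof of the Finite Sample Expansion of the Nearest Neighbor Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Psaltis, Snapp, and Venkatesh showed that, for a family of smooth two-class problems in Euclidean $n$-space, the $m$-sample risk of the nearest neighbor classifier satisfies**

$$R_m\sim R_\infty+\sum_{k=2}^{\infty}c_km^{-k/n}\qquad(m\to\infty).$$

**A short, self-contained proof of their theorem is given. The distance to the nearest neighbor is measured on a scale in which its $k$th moment is exactly $\Gamma(1+k/n)m^{-k/n}$ for every $m$. The conditional probability of error is nearly a polynomial on this scale, and the expansion follows on taking the expectation of one inequality. The argument covers every dimension and every finite order of smoothness, and it dispenses with the original continuity requirement on the local expansion coefficients of the densities. A single formula for all the constants $c_k$ is included.**

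***Index Terms*—Nearest neighbor classifier, finite sample risk, asymptotic expansion, spherical means, exponential distribution.**

## I. Introduction

The nearest neighbor classifier gives a new point the label of the closest of $m$ labeled examples. Cover and Hart [1] proved that its error probability $R_m$ tends to a limit $R_\infty$ which is at most twice the Bayes error. For smooth problems on the line, Cover [2] found that $R_m-R_\infty=O(m^{-2})$, and a heuristic calculation of Fukunaga and Hummels [3] indicated the rate $m^{-2/n}$ in $n$ dimensions. Psaltis, Snapp, and Venkatesh [4] then proved that

$$R_m=R_\infty+\sum_{k=2}^{N}c_km^{-k/n}+o(m^{-N/n})\qquad(m\to\infty)\tag{1}$$

when the densities have uniform local expansions of order $N$ and certain conditions hold on their support. Snapp and Venkatesh [5] extended the result to several neighbors and other metrics.

These two papers contain the only proofs of (1) known to us. In [4], the risk is written as a Laplace integral in $2n$ variables whose exponent is smallest along a diagonal. The integral is localized, bracketed between two perturbed integrals, and reduced to one variable by a lemma of Fulks and Sather [6]. The perturbed exponents are then inverted and Watson's lemma is applied. *How much of this analysis does the theorem need?*

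We show that an exact moment identity replaces nearly all of it. Let $\Psi$ be the probability content of the ball that is centered at the test point and reaches its nearest neighbor. Then $-\log(1-\Psi)$ is exponentially distributed with mean $1/m$, so its $n$th root $U$ satisfies

$$E\,U^k=\Gamma(1+k/n)\,m^{-k/n}.$$

It therefore suffices to approximate the conditional probability of error by a polynomial in $U$. That is a problem of elementary calculus in which $m$ does not appear.

The ingredients have precedents. The function $-\log(1-\Psi)$ is the exponent of the Laplace integral in [4], and the inversion performed there uses an $n$th root as well. Conditioning on the distance alone is the projection onto the half-line of Biau and Devroye [7], which Demirkaya *et al.* [8] use to find the leading pointwise bias in nearest neighbor regression. Percus and Martin [9] and Berrett, Samworth, and Yuan [10] take the content of the ball as a variable of integration, for neighbor distances and entropy estimates respectively. Their method inverts the content as a function of the radius and evaluates beta integrals; to reach (1), the resulting gamma ratios would need a further expansion. Finally, absorbing the far range into a higher power is a familiar device from proofs of Watson's lemma (cf. Olver [11]). Our contribution is to combine these ideas into a proof of (1) that needs no inverse function, no truncated integral, and no cited asymptotic theorem.

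Section II fixes the model, and Section III states the hypotheses and the theorem. The proof is in Section IV. Section V compares it with the original and gives two examples. The coefficients are computed in the Appendix.

*On Notation:* We write $B(\rho,x)$ for the closed Euclidean ball of radius $\rho$ about $x$, $V_n$ for the volume of the unit ball, and $S_{n-1}$ for the unit sphere, with $S_0=\{-1,1\}$. The *spherical mean* of a nonnegative Borel function $\phi$ is

$$\bar\phi(\rho,x)=\frac1{nV_n}\int_{S_{n-1}}\phi(x+\rho\Omega)\,d\Omega .$$

The distance from $x$ to a set $A$ is $|x-A|$. "Almost everywhere" (a.e.) refers to Lebesgue measure, surface measure, or their product.

## II. Nearest Neighbor Classifier

A labeled point is a pair $(X,\theta)\in\mathbb R^n\times\{1,2\}$. The label equals $j$ with probability $P_j\in(0,1)$, and given $\theta=j$ the vector $X$ has distribution $F_j$. The reference sample $(X^{(i)},\theta^{(i)})$, $1\le i\le m$, consists of independent copies of the test pair $(X,\theta)$, independent of that pair. Put

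$$D_i=|X^{(i)}-X|,\qquad D=\min_i D_i .$$

*Algorithm:* Output $\theta'=\theta^{(i)}$, where $i$ is an index with $D_i=D$.

Ties will have probability zero. The finite sample risk is $R_m=P[\theta'\ne\theta]$, and the infinite sample risk is $R_\infty=\lim R_m$. The existence of this limit will come out of the proof.

## III. Convergence Rate

*Hypotheses:*

**H1.** Each $F_j$ has a Borel density $f_j$.

**H2.** The mixture density $f=P_1f_1+P_2f_2$ vanishes off a compact set $\mathscr S$, and $f\ge b$ a.e. on $\mathscr S$ for some $b>0$.

**H3.** There are an integer $N\ge1$ and measurable functions $f_{j,k}(\Omega,x)$ such that, for $j=1,2$ and $1\le N'\le N$,

$$f_j(x+\rho\Omega)=f_j(x)+\sum_{k=1}^{N'}f_{j,k}(\Omega,x)\rho^k+o(\rho^{N'})\tag{2}$$

as $\rho\downarrow0$ with $x+\rho\Omega\in\mathscr S$, uniformly over $(\Omega,x)\in S_{n-1}\times\mathscr S$ outside a null set.

**H4.** For some $t_0>0$, we have $f_1(x)f_2(x)=0$ for a.e. $x\in\mathscr S$ with $|x-\partial\mathscr S|\le t_0$.

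*Remarks:* These are the hypotheses of [4], except that we ask for no continuity of the $f_{j,k}$. Compactness appears in [4] as a parenthetical part of H2. Section V shows that it cannot be omitted.

Fix $0<t\le\min(1,b,t_0/2)$ so small that every remainder in (2) has modulus at most $\rho$ when $\rho<t$. Define the interior set

$$\mathscr S_t=\{x\in\mathscr S:|x-\partial\mathscr S|>t\},$$

and note that $B(t,x)\subset\mathscr S$ for $x\in\mathscr S_t$. Call a function $g(\rho,x)$ *regular* if

$$g(\rho,x)=\sum_{k=0}^Ng_k(x)\rho^k+o(\rho^N)\qquad(\rho\downarrow0)$$

uniformly over $x\in\mathscr S_t$ outside a null set, with bounded measurable coefficients $g_k$.

Hypotheses H3 and H4 enter the proof only through the next two assertions.

*Assertion 1:* The spherical mean $\bar f_j$ is regular. Its constant term is $f_j(x)$ and its linear term is zero.

*Proof:* Let $x\in\mathscr S_t$. For $N'=N$, the polynomial in (2) is within $1$ of $f_j(x+\rho\Omega)$ on $0<\rho<t$. All norms on the polynomials of degree at most $N$ are equivalent, so each of its coefficients has modulus at most

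$$C\int_0^t\bigl(f_j(x+\rho\Omega)+1\bigr)\rho^{n-1}d\rho,\qquad C=C(n,N,t).$$

Since $f_j$ is a probability density, the integral of this bound over $\Omega$ is at most $C(1+V_nt^n)$. We may therefore average (2) over $\Omega$, and the averaged coefficients are bounded.

For the linear term we take a second difference, as in Whitney [12]. Let $\rho\to0$ along a fixed sequence. The map $(\Omega,x)\mapsto(\Omega,x-\rho\Omega)$ preserves measure. Thus, for a.e. $(\Omega,x)$, we may apply (2) with $N'=1$ at the base point $x-\rho\Omega$, with steps $\rho$ and $2\rho$. This gives, uniformly,

$$f_j(x+\rho\Omega)-2f_j(x)+f_j(x-\rho\Omega)=o(\rho).$$

Averaging over $\Omega$ yields $\bar f_j(\rho,x)-f_j(x)=o(\rho)$ along the sequence. ∎

*Assertion 2:* For a.e. $x\in\mathscr S\setminus\mathscr S_t$, there is a class $j$ such that $f_j(x)=0$ and $f_j=0$ a.e. on $B(t,x)$.

*Proof:* Let $Z_j=\{x\in\mathscr S:f_j(x)=0\}$. Translation is continuous in $L^1$, so $1_{Z_j}(x+\rho\Omega)\to1_{Z_j}(x)$ for a.e. $(\Omega,x)$ along some sequence $\rho\downarrow0$. Hence (2) forces $f_{j,1}=0$ a.e. on $S_{n-1}\times Z_j$.

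For a.e. $x\in Z_j$ and a.e. $y\in\mathscr S\cap B(t,x)$, the choice of $t$ now gives

$$f_j(y)\le|y-x|<b\le f(y),$$

so the other density is positive at $y$. If also $x\notin\mathscr S_t$, then $|y-\partial\mathscr S|\le2t\le t_0$, and H4 gives $f_j(y)=0$ for a.e. such $y$. Off $\mathscr S$, both densities vanish. Finally, by H4, a.e. point of $\mathscr S\setminus\mathscr S_t$ lies in $Z_1\cup Z_2$. ∎

The result to be proved is the following.

***Theorem 1** (Psaltis, Snapp, and Venkatesh):* If H1–H4 hold, then (1) holds for exactly one choice of the constants $c_2,\dots,c_N$.

*Corollary 1:* If H1, H2, and H4 hold, and H3 holds for every $N$, then

$$R_m\sim R_\infty+\sum_{k=2}^\infty c_km^{-k/n}\qquad(m\to\infty)$$

for exactly one sequence $(c_k)$.

## IV. Asymptotic Analysis

After two lemmas on regular functions, we express the risk as the mean of a function of $D$ and $X$. We then expand this function in powers of the rescaled distance $U$ and take expectations.

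### A. Technical Lemmas

*Lemma 1:* Let $g$ be a vector of regular functions whose constant term $g_0(x)$ lies in a compact set $K$, and let $\Phi$ be $C^\infty$ near $K$. Then $\Phi(g)$ is regular, with constant term $\Phi(g_0)$ and linear coefficient $\nabla\Phi(g_0)\cdot g_1$.

*Proof:* Uniformly, $g-g_0=O(\rho)$. By Taylor's formula at $g_0$, the function $\Phi(g)$ is a polynomial of degree at most $N$ in $g-g_0$ with bounded coefficients, plus a uniform $O(\rho^{N+1})$. Substitute the expansion of $g-g_0$ and multiply out. ∎

*Lemma 2:* Let $g$ and $w$ be regular, with $w_0$ bounded below by a positive constant, and put $u=\rho w$. There are bounded measurable functions $a_k(x)$, with $a_0=g_0$ and $a_1=g_1/w_0$, such that

$$g=\sum_{k=0}^Na_ku^k+o(u^N)\qquad(\rho\downarrow0)$$

uniformly over $x\in\mathscr S_t$ outside a null set.

*Proof:* By Lemma 1, $u^k=\rho^kw^k$ is regular, and its expansion begins with $w_0^k\rho^k$. Start with $g$ and, for $k=0,1,\dots,N$ in turn, subtract the multiple $a_ku^k$ that removes the term in $\rho^k$. Each $a_k$ is a bounded function divided by $w_0^k$, so it is bounded. What remains is $o(\rho^N)$, and $\rho=O(u)$. ∎

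### B. Radial Representation of the Risk

Condition on $X=x$. The pairs $(D_i,\theta^{(i)})$ are then independent of each other and of $\theta$. By polar coordinates, each has density $nV_n\rho^{n-1}P_j\bar f_j(\rho,x)$ at $(\rho,j)$. If we condition also on all the distances, then $\theta^{(i)}=j$ with probability $P_j\bar f_j(D_i,x)/\bar f(D_i,x)$, and independently $\theta=j$ with probability $P_jf_j(x)/f(x)$. The distances determine which point is nearest. Hence

$$R_m=E\,q(D,X),\qquad q(\rho,x)=P_1P_2\,\frac{f_1(x)\bar f_2(\rho,x)+f_2(x)\bar f_1(\rho,x)}{f(x)\,\bar f(\rho,x)}.\tag{3}$$

We set $q=0$ where the quotient is undefined, so that $0\le q\le1$.

Next define

$$\psi(\rho,x)=\int_{B(\rho,x)}f,\qquad u(\rho,x)=\bigl[-\log(1-\psi(\rho,x))\bigr]^{1/n},\qquad U=u(D,X).$$

Given $X=x$, each $D_i$ has the continuous distribution function $\psi(\cdot,x)$. The variables $\psi(D_i,x)$ are thus independent and uniform on $(0,1)$, and the $u(D_i,x)^n$ are independent standard exponentials. Since $u$ is nondecreasing in $\rho$, their minimum is $U^n$, which is therefore exponential with mean $1/m$. For all $m\ge1$ and $k\ge0$, it follows that

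$$E[U^k\mid X]=\int_0^\infty s^{k/n}me^{-ms}\,ds=\Gamma(1+k/n)\,m^{-k/n}.\tag{4}$$

### C. Induced Asymptotic Expansions

The function $q$ is a rational function of $f_1,f_2,\bar f_1,\bar f_2$, and its denominator has constant term $f^2\ge b^2$. By Assertion 1 and Lemma 1, $q$ is regular, with $q_0=2P_1P_2f_1f_2/f^2$ and $q_1=0$.

Integrating the expansion of $\bar f$ term by term gives

$$\psi(\rho,x)=nV_n\int_0^\rho\bar f(r,x)\,r^{n-1}dr=\rho^nA(\rho,x),$$

where $A$ is regular and $A_0=V_nf\ge V_nb$. Thus $u=\rho w$, where

$$w=\bigl[A\,L(\rho^nA)\bigr]^{1/n},\qquad L(z)=-\frac{\log(1-z)}z=1+\frac z2+\cdots.\tag{5}$$

This is a smooth function of $(\rho,A)$ near $\{0\}\times[V_nb,\sup A_0]$. By Lemma 1, $w$ is regular, with $w_0=(V_nf)^{1/n}$. Lemma 2 now gives bounded functions $a_k$ on $\mathscr S_t$ such that, uniformly,

$$q=\sum_{k=0}^Na_ku^k+o(u^N),\qquad a_0=\frac{2P_1P_2f_1f_2}{f^2},\quad a_1=0.\tag{6}$$

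Put $a_k=0$ off $\mathscr S_t$. For a.e. $x\in\mathscr S\setminus\mathscr S_t$, Assertion 2 shows that $f_1(x)f_2(x)=0$ and that $q(\rho,x)=0$ for a.e. $\rho<t$. So (6) holds a.e. there too, with zero remainder. Null sets of pairs $(\rho,x)$ do not matter, because $(D,X)$ always equals one of the pairs $(D_i,X)$, each of which has a density.

### D. Taking Expectations

Let

$$T=q(D,X)-\sum_{k=0}^Na_k(X)U^k,$$

and fix $\epsilon>0$. By (6), there is a $\delta\in(0,t)$, independent of $m$, such that $|T|\le\epsilon U^N$ almost surely on $\{D<\delta\}$.

Cover $\mathscr S$ by finitely many cubes of diameter $\delta$, and let $\beta$ be the smallest nonzero probability that $f$ gives to any of them. Almost surely $X$ lies in a cube of probability at least $\beta$, and this cube is contained in $B(\delta,X)$. On $\{D\ge\delta\}$ we therefore have $U^n\ge\psi(D,X)\ge\beta$, so each of $1,U,\dots,U^N$ is at most a constant times $U^{N+1}$. Since $q$ and the $a_k$ are bounded, the two cases together give

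$$|T|\le\epsilon\,U^N+C_\epsilon U^{N+1}\qquad\text{almost surely},\tag{7}$$

with $C_\epsilon$ independent of $m$.

Define

$$c_k=\Gamma(1+k/n)\int_{\mathscr S}a_k(x)f(x)\,dx.\tag{8}$$

Taking expectations in (7), and using (3) and (4), we obtain

$$m^{N/n}\Bigl|R_m-\sum_{k=0}^Nc_km^{-k/n}\Bigr|\le\epsilon\,\Gamma\Bigl(1+\frac Nn\Bigr)+C_\epsilon\,\Gamma\Bigl(1+\frac{N+1}n\Bigr)m^{-1/n}.$$

Letting $m\to\infty$ and then $\epsilon\to0$ shows that the left side tends to zero. By (6), $c_1=0$ and

$$R_\infty=c_0=2P_1P_2\int_{\mathscr S}\frac{f_1f_2}{f}\,dx .$$

This proves (1). The constants are unique, since (1) determines them successively as

$$c_k=\lim_{m\to\infty}m^{k/n}\Bigl(R_m-\sum_{l<k}c_lm^{-l/n}\Bigr).$$

In particular they do not depend on $N$, and Corollary 1 follows. ∎

## V. Discussion

The table shows what has become of the main steps of the original proof.

| Step in [4] | Counterpart here |
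|---|---|
| Laplace integral in $2n$ variables, Fulks–Sather lemma, Stieltjes integration by parts | Conditioning on the distances, (3) |
| Upper and lower perturbations of the exponent | None |
| Inversion of the perturbed exponents with uniform remainder, and expansion of the sublevel integrals | The $N+1$ subtractions of Lemma 2 |
| Three exponential tail estimates | The term $C_\epsilon U^{N+1}$ in (7) |
| Watson's lemma | The identity (4) |

The saving comes from leaving the exponent $u^n$ exact. Once it is replaced by a polynomial, the error sits inside an exponential and is multiplied by $m$, so it has to be controlled by bracketing. Here only $q$ is approximated, and the risk is linear in $q$.

*Example (Smooth densities):* Suppose that $N\ge2$ and that the $f_j$ have bounded partial derivatives through order $N+1$. Averaging Taylor's formula over the sphere gives $\bar f_j=f_j+\rho^2\nabla^2f_j/(2n)+o(\rho^2)$. Hence, by (3),

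$$q_2=\frac{P_1P_2}{2nf^2}\Bigl(f_1\nabla^2f_2+f_2\nabla^2f_1-\frac{2f_1f_2}f\nabla^2f\Bigr).$$

Since $a_1=0$, we have $a_2=q_2/w_0^2$, and (8) becomes

$$c_2=\frac{P_1P_2\,\Gamma(1+2/n)}{2nV_n^{2/n}}\int_{\mathscr S_t}\frac1{f^{1+2/n}}\Bigl(f_1\nabla^2f_2+f_2\nabla^2f_1-\frac{2f_1f_2}f\nabla^2f\Bigr)dx .$$

By Assertion 2, the integral may equally be taken over $\mathscr S$. As $V_n^{-2/n}=\Gamma(1+n/2)^{2/n}/\pi$, this agrees with Table VII of [4]. ∎

*Example (Unbounded support):* Compactness does not follow from the lower bound on $f$, and the theorem fails without it. Let $n=1$, and let $f=1$ on the union of the intervals $I_i=[2i,\,2i+2^{-i}]$, $i\ge1$. Give class 1 to the odd-numbered intervals and class 2 to the even-numbered ones. Every hypothesis but compactness holds, with all $f_{j,k}=0$.

An error requires the interval containing $X$ to hold no reference point, so $R_\infty=0$ by dominated convergence. An error does occur if $X\in I_{i+1}$ and the rightmost reference point lies in $I_i$. For $m=2^i$ this gives

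$$R_m\ge\frac1{2m}\Bigl[\Bigl(1-\frac1m\Bigr)^m-\Bigl(1-\frac2m\Bigr)^m\Bigr]\sim\frac{e^{-1}-e^{-2}}{2m},$$

whereas (1) would require $R_m=o(1/m)$. ∎

## VI. Conclusion

The expansion of the nearest neighbor risk rests on two separate facts. The rescaled distance $U$ has moments exactly proportional to $m^{-k/n}$, whatever the density. Under H1–H4, the conditional error probability has an expansion in powers of $U$, whatever the sample size. Inequality (7) joins the two, and each term $c_km^{-k/n}$ of the risk is the expectation of the corresponding term $a_k(X)U^k$.

## Appendix: Evaluation of the Coefficients

The subtractions in Lemma 2 can be carried out in closed form by the classical residue argument for the Lagrange–Bürmann formula. This is not needed for Theorem 1.

Fix $x$, and replace $q$ and $w$ by their expansion polynomials of degree $N$. With $u=\rho w$, we then have $q\equiv\sum_{l=0}^Na_lu^l$ modulo $\rho^{N+1}$. Differentiate in $\rho$, divide by $u^k$, where $1\le k\le N$, and take residues at $\rho=0$. The remainder has no pole. The function $u^{l-k-1}u'$ has residue $1$ if $l=k$; otherwise it is the derivative of a Laurent series and has residue $0$. Thus $ka_k$ is the residue of $q'/u^k$, and

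$$c_k=\frac{\Gamma(1+k/n)}k\int_{\mathscr S_t}f(x)\,[\rho^{k-1}]\bigl(q'\,w^{-k}\bigr)\,dx,\qquad1\le k\le N,\tag{9}$$

where $[\rho^{k-1}]$ extracts the coefficient of $\rho^{k-1}$.

As a check, take the smooth densities of Section V with $N\ge3$, so that $q_1=q_3=0$. If $n\ge2$, then (5) gives $w_1=0$, and so $c_3=0$. If $n=1$, then $w=2f(1+f\rho+\cdots)$, so $a_3=-a_2$ and $c_3=-3c_2$. Both values agree with Table VIII of [4].

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-13, pp. 21–27, 1967.

[2] T. M. Cover, "Rates of convergence for nearest neighbor procedures," in *Proc. Hawaii Int. Conf. on System Sciences*, pp. 413–415, 1968.

[3] K. Fukunaga and D. M. Hummels, "Bias of nearest neighbor error estimates," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. PAMI-9, pp. 103–112, 1987.

[4] D. Psaltis, R. R. Snapp, and S. S. Venkatesh, "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Inform. Theory*, vol. 40, pp. 820–837, 1994.

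[5] R. R. Snapp and S. S. Venkatesh, "Asymptotic expansions of the $k$ nearest neighbor risk," *Ann. Statist.*, vol. 26, pp. 850–878, 1998.

[6] W. Fulks and J. O. Sather, "Asymptotics II: Laplace's method for multiple integrals," *Pacific J. Math.*, vol. 11, pp. 185–192, 1961.

[7] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*. Cham: Springer, 2015.

[8] E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler, and J. Wang, "Optimal nonparametric inference with two-scale distributional nearest neighbors," arXiv:1808.08469.

[9] A. G. Percus and O. C. Martin, "Scaling universalities of $k$th-nearest neighbor distances on closed manifolds," *Adv. Appl. Math.*, vol. 21, pp. 424–436, 1998.

[10] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, pp. 288–318, 2019.

[11] F. W. J. Olver, *Asymptotics and Special Functions*. New York: Academic Press, 1974.

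[12] H. Whitney, "Derivatives, difference quotients, and Taylor's formula," *Bull. Amer. Math. Soc.*, vol. 40, pp. 89–94, 1934.
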